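# When Can a Competitor's Signal Replace the Platform's? Mutually Profitable Information Sharing in Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-sharing platform can attract competing suppliers by offering information of its own. We ask whether a platform that has none can use a well-informed supplier instead, and leave every supplier, including that one, better off than without sharing. We study a linear Cournot market with Gaussian demand, conditionally independent Gaussian signals, verifiable reports, real-valued quantities, and no transfers. The platform may send arbitrary private messages. We give a closed-form necessary and sufficient condition on the signal precisions. It never holds with two firms and can hold with three. It requires the best signal to be more than twice as precise as the posterior of the worst-informed firm, and the factor two is sharp. When it holds, linear messages with Gaussian noise strictly benefit all firms and consumers, under arbitrarily strong privacy protection. No mechanism multiplies the industry's profit from information by more than $(3+2\sqrt2)/4$, and in suitable markets every firm simultaneously exceeds any smaller factor. In a large market with one very well-informed firm and identical rivals, one public number benefits everyone and delivers almost the whole surplus gain from full pooling.

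## 1. Introduction

Suppliers that pool their demand forecasts plan production better, but they also compete harder. A platform that wants their data must therefore offer something in return. Liu and Rahimian (2026) study a platform that adds privacy noise to each report and releases a posterior mean to participants. They show that privacy noise alone cannot induce two symmetric firms to share, and that it becomes effective once the platform owns an external demand signal. They also extend their model to firms with unequal signal precision.

This extension suggests a question. To a poorly informed firm, the report of a well-informed rival looks much like an external signal. Can the platform use that report in place of information of its own? The difficulty is that the rival competes in the same market and must be compensated. Without money, the platform can pay it only with the inferior data of the other firms.

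We require every firm to earn more than it would without the platform, and call this a *mutual gain*. Equilibrium participation does not imply a mutual gain. Under reciprocal access, a firm may join only because exclusion is costly once its rivals have joined. We obtain four results in the linear Gaussian model of Liu and Rahimian, with no external signal and no restriction on the platform's messages.

First, a mutual gain is impossible in duopoly. For any two precisions, every mechanism that changes outputs strictly hurts one of the firms.

Second, we determine exactly which precision profiles admit a mutual gain. With three or more firms, and outside one degenerate case, heavily noised messages can move small amounts of profit among firms at fixed exchange rates. The question then reduces to the sign of one quadratic form, and we solve it in closed form. Whenever the firms can all gain, consumers can gain too. For three or more firms, the characterization of mutual gains extends to correlated, vector-valued, and external Gaussian signals, provided each firm responds to its own signal in the absence of sharing.

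Third, we find the largest possible gain. Sharing raises the part of industry profit that is due to information by a factor of less than $(3+2\sqrt2)/4\approx1.457$. The constant is sharp even if every single firm must obtain the increase.

Finally, a mutual gain can be almost costless in total surplus. Consider one very well-informed firm and many identical rivals, a market in which full pooling hurts every firm. A public announcement that exaggerates the rivals' common error benefits all firms and consumers. It can capture a share of the efficient surplus gain arbitrarily close to one.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 characterizes mutual gains, Section 5 studies their size, and Section 6 concludes. All proofs are in the appendix.

## 2. Literature Review

Three lines of research are relevant.

The first concerns information sharing in oligopoly. With a homogeneous good, constant marginal costs, and common demand uncertainty, the classical conclusion is negative (Clarke 1983, Vives 1984, Gal-Or 1985, Li 1985). Raith (1996) gives a unified treatment. Our criterion is that of Clarke (1983), who finds that firms never all gain from pooling unless they also cooperate on output. Known exceptions change the market, through product differentiation (Vives 1984), convex costs (Kirby 1988), or non-Gaussian distributions (Malueg and Tsutsui 1998). We keep the classical market and change what is disclosed. Our example in Section 5 uses an effect identified in financial markets by Goldstein, Xiong, and Yang (2025): a well-informed trader trades against the error in a poorly informed trader's signal.

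The second is information design in linear-quadratic games. Bergemann and Morris (2013) treat information sharing as mediation and show, for a continuum of symmetric firms, that noisy private disclosure can be optimal. Smolin and Yamashita (2026) certify optimal information structures by duality. Miyashita and Ui (2023) reduce Gaussian information design to semidefinite programming and prove strong duality. Our Lemma 3.2 can be read as an explicit dual certificate in this tradition. We use it for finitely many firms with unequal private information, and we construct a mechanism that helps each of them whenever the certificate fails. To our knowledge, the resulting characterization and the sharp bound on the gain are new. Goltsman and Pavlov (2014) and Dai and Merotto (2026) study mediation with unverifiable private values, which raises a different incentive problem.

The third is privacy-preserving data sharing. The closest paper is Liu and Rahimian (2026), whose model we use. Their impossibility result (their Proposition 4.1) concerns two symmetric firms and a posterior mean of independently perturbed reports. Their result for heterogeneous firms (their Proposition B.1) needs an external signal. We cover all mechanisms and all precision profiles without one. Our privacy guarantee comes from the standard Gaussian mechanism (Dwork and Roth 2014).

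## 3. Sharing Among Unequally Informed Competitors

There are $n\ge2$ firms with zero costs. Inverse demand is $a+\theta-Q$, where $Q=\sum_iq_i$ and $\theta\sim\mathcal N(0,u)$ with $u>0$. Firm $i$ observes
$$s_i=\theta+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\tau_i),\qquad 0<\tau_i<\infty,$$
and $\theta,\varepsilon_1,\dots,\varepsilon_n$ are independent. Except in Section 4.3, the platform has no signal of its own. As in the equilibrium calculations of Liu and Rahimian, we do not impose nonnegativity on quantities or prices. Strategies are square integrable, and we write $\langle v,w\rangle=\mathbb E[vw]$ and $\|v\|^2=\mathbb E[v^2]$.

### 3.1 Mechanisms and Participation

Firms decide whether to join before observing their signals, and reports are verifiable. A *mechanism* maps the reports and an independent random seed to messages $t_1,\dots,t_n$. Firm $i$ chooses its quantity knowing $\mathcal I_i=(s_i,t_i)$. There are no transfers.

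Let $\Delta_i$ be firm $i$'s expected profit when all firms join, minus its expected profit without sharing. Define $\Delta CS$ and $\Delta TS$ in the same way for consumer surplus $Q^2/2$ and total surplus $(a+\theta)Q-Q^2/2$. A mechanism yields a **mutual gain** if $\Delta_i>0$ for every $i$.

Such a mechanism needs no threat of exclusion. If the platform releases nothing unless all firms join, then joining is weakly dominant, and any coalition that withdraws makes all its members strictly worse off.

We mainly use *linear Gaussian mechanisms*,
$$t_i=h_i+\sqrt m\,\xi_i,\qquad \xi\sim\mathcal N(0,C).\tag{1}$$
Here each $h_i$ is a linear combination of the reports, $C$ is positive definite, and $m$ is the privacy noise level. After multiplication by $C^{-1/2}$, this is the standard Gaussian mechanism. For large $m$, the whole message vector therefore meets any prescribed level of approximate differential privacy with respect to bounded changes in one report.

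### 3.2 Equilibrium and the No-Sharing Benchmark

Let $\mu=\mathbb E[\theta\mid s_1,\dots,s_n]$ be the pooled forecast. The following facts are standard and go back to Radner (1962).

**Lemma 3.1 (Equilibrium).** *Every mechanism has a unique equilibrium, $q_i=a/(n+1)+x_i$. With $X=\sum_ix_i$, it is characterized by*
$$x_i=\mathbb E[\theta-X\mid\mathcal I_i]=\mathbb E[\mu-X\mid\mathcal I_i],\tag{2}$$
*and it minimizes $L(x)=\|\theta-X\|^2+\sum_i\|x_i\|^2$. It is linear when messages are linear in the signals and in centered Gaussian noise. Firm $i$'s expected profit is $a^2/(n+1)^2+\|x_i\|^2$. Up to constants, expected consumer surplus is $\frac12\|X\|^2$ and expected total surplus is $-\frac12\|\theta-X\|^2$. Full pooling maximizes expected total surplus.*

We call $R_i=\|x_i\|^2$ the *information rent* of firm $i$. It is the firm's profit in excess of what it would earn if nobody had any information. A superscript $0$ denotes the no-sharing benchmark. Define
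$$p_i=\frac u{\tau_i},\qquad f_i=\frac{p_i}{2+p_i},\qquad T=\sum_ip_i,\qquad F=\sum_if_i.$$
Then
$$x_i^0=\frac{f_i\,s_i}{1+F},\qquad R_i^0=\frac{u f_i(1+f_i)}{2(1+F)^2},\qquad \mu=\frac{\sum_ip_is_i}{1+T}.\tag{3}$$
The pooled forecast is thus a combination of the no-sharing outputs:
$$\mu=\sum_iW_ix_i^0,\qquad W_i=\frac{(2+p_i)(1+F)}{1+T}>0.\tag{4}$$

### 3.3 An Accounting Identity

Let $y_i=x_i-x_i^0$ be the output change caused by a mechanism. Put $Y=\sum_iy_i$ and $D=\|Y\|^2+\sum_i\|y_i\|^2$. Define
$$A=2\big(I+\mathbf 1\mathbf 1^{\top}\big)-\operatorname{diag}(W_1,\dots,W_n).\tag{5}$$

**Lemma 3.2 (Weighted Profit Identity).** *Every mechanism satisfies*
$$\sum_iW_i\Delta_i=-\mathbb E\big[y^{\top}Ay\big],\qquad 2\,\Delta CS=D-\sum_i\Delta_i.\tag{6}$$

If $A$ is positive semidefinite, the first identity rules out a mutual gain. Since $y^\top Ay=2Y^2+\sum_i(2-W_i)y_i^2$, a mutual gain requires some firm with $W_i>2$. We call such a firm an *expert*. A fully informed monopolist would produce $(a+\mu)/2$. By (4), an expert is therefore a firm whose signal moves the no-sharing market less than it would move that monopolist.

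## 4. Mechanism Design for Mutual Gains

### 4.1 The Two-Firm Market

**Proposition 4.1 (No Mutual Gain in Duopoly).** *Let $n=2$. For all $u,\tau_1,\tau_2$, the matrix $A$ is positive definite. Every mechanism that changes equilibrium outputs therefore strictly lowers the expected profit of at least one firm.*

Proposition 4.1 is proved in Appendix A.3. Under reciprocal access, a duopolist that stays out restores the no-sharing outcome, because its rival then has nobody to learn from. Hence joint participation is an equilibrium only if the mechanism leaves outputs unchanged. The negative result of Liu and Rahimian thus survives unequal precisions, personalized messages, and noise of any form.

### 4.2 The $n$-Firm Market

A third firm gives the platform a new instrument. It can send a firm a contrast between its rivals' reports that says almost nothing about the price. Such a message has little direct value to the recipient. The recipient's response to it nevertheless changes how much each rival earns from its own signal. The next result shows that, at high noise levels, (6) is the only restriction on how these effects are distributed.

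**Proposition 4.2 (Noisy Messages Act as Transfers).** *Let $n\ge3$, and suppose $\mu-X^0$ is not a multiple of a single firm's signal. Let $C$ be positive definite, and let $\delta\in\mathbb R^n$ satisfy $\sum_iW_i\delta_i=-\operatorname{tr}(AC)$. Then there are linear statistics $h_1,\dots,h_n$ such that mechanism (1) satisfies, as $m\to\infty$,*
$$m\Delta_i\to\delta_i,\qquad m\langle y_i,y_j\rangle\to C_{ij}\qquad\text{for all }i,j.\tag{7}$$

The proof, in Appendix A.4, obtains the $h_i$ by solving linear equations. The noise covariance determines the weighted total of the gains, and the statistics divide that total in any desired way. This leads to our main result. Define
$$p^*=\frac{2(T-F)}{1+F}.$$
Then $W_i=2(2+p_i)/(2+p^*)$, so firm $i$ is an expert exactly when $p_i>p^*$.

**Theorem 4.3 (Exact Condition for a Mutual Gain).** *Let $n\ge2$ and $p_1\ge\dots\ge p_n$. The following are equivalent.*

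*(a) Some mechanism has $\Delta_i\ge0$ for all $i$, with at least one strict inequality.*

*(b) We have $p_1>p^*$, and either $p_2\ge p^*$ or*
$$\frac1{p_1-p^*}<\frac1{2+p^*}+\sum_{j=2}^n\frac1{p^*-p_j}.\tag{8}$$

*(c) There is a linear Gaussian mechanism under which, for all sufficiently large $m$, every firm and consumers are strictly better off than without sharing.*

Theorem 4.3 is proved in Appendix A.5. A market with no expert admits no mutual gain, and a market with two experts always does. With one expert, its rivals must be able to offset the changes in its output at low enough cost, which is what (8) expresses.

Three firms can suffice. For $(p_1,p_2,p_3)=(28,2,2)$ we have $p^*=41/2$, and (8) reads $\frac2{15}<\frac2{45}+\frac4{37}$, which is true.

**Corollary 4.4 (The Precision Gap Required).** *Fix $u$ and $0<\underline\tau\le\overline\tau<\infty$. Some market with all $\tau_i\in[\underline\tau,\overline\tau]$ admits a mutual gain if and only if*
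$$\frac1{\underline\tau}>2\left(\frac1u+\frac1{\overline\tau}\right).$$
*In that case, one firm with variance $\underline\tau$ and sufficiently many with variance $\overline\tau$ form such a market.*

The proof is in Appendix A.6. In particular, symmetric markets never admit a mutual gain. Whenever reciprocal access sustains sharing among identical firms without an external signal, it does so without raising industry profit.

### 4.3 Correlated and External Signals

Now let each $s_i$ be a vector, and allow the platform to observe a vector $s_p$ and use it in its messages. Assume that $\theta$ and the signals are centered and jointly Gaussian, and that the covariance matrix of all signal coordinates is nonsingular. Let $\mu$ be the expectation of $\theta$ given all signals, including $s_p$. Assume also that $x_i^0\ne0$ for all $i$.

**Theorem 4.5 (General Gaussian Information).** *Under these assumptions, let $n\ge3$. No mechanism yields a mutual gain if and only if $\mu=\sum_iW_ix_i^0$ for some $W\ge0$ whose matrix (5) is positive semidefinite. Otherwise a linear Gaussian mechanism yields a mutual gain for all sufficiently large $m$.*

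*If $\mu\ne\mathbb E[\theta\mid s_1,\dots,s_n]$, such a mechanism exists for every $n\ge2$, and it can be chosen to benefit consumers as well.*

Theorem 4.5, proved in Appendix A.7, compares the two possible sources of a gain. A relevant external signal, however weak, takes the pooled forecast out of the span of the no-sharing outputs. The weighted profit constraint then disappears. A competitor's signal in the baseline model leaves the constraint in place, so it must be precise enough to make $A$ indefinite.

## 5. Welfare Effects and the Size of the Gain

The gains constructed in Section 4 are of order $1/m$. We now return to the baseline model and ask how large they can be when strong privacy is not required.

### 5.1 The Largest Gain for Firms

**Theorem 5.1 (Sharp Bound on Information Rents).** *Let $\kappa^*=(3+2\sqrt2)/4$. In every market of Section 3, every mechanism satisfies*
$$\sum_iR_i<\kappa^*\sum_iR_i^0.$$
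*For every $\kappa<\kappa^*$, there are a market and a mechanism with $R_i>\kappa R_i^0$ for all $i$.*

The proof is in Appendix A.8. Sharing can raise industry profit by removing the part of total output that is unrelated to the pooled forecast. However, any change in behavior also makes total output respond more to that forecast, which lowers profit. The constant $\kappa^*$ balances the two effects.

### 5.2 Near-Efficiency from One Announcement

Consider firm 1 and $N$ rivals with common noise variance $\tau$. Let $\bar s$ be the rivals' average signal. The platform publicly announces
$$t=\bar s+\sigma(\bar s-s_1).\tag{9}$$

**Proposition 5.2 (A Public Announcement That Benefits Everyone).** *Fix $u$, $\tau$, and $\sigma>2$. For all sufficiently large $N$, and all $\tau_1$ sufficiently small given $N$, announcement (9) strictly benefits every firm and consumers, whereas full pooling strictly hurts every firm. Moreover,*
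$$\lim_{N\to\infty}\lim_{\tau_1\to0}\frac{\Delta TS}{\Delta TS^{\mathrm{pool}}}=1-\left(\frac{1+\sigma}{2+\sigma^2}\right)^2,$$
*where $\Delta TS^{\mathrm{pool}}$ is the gain from full pooling.*

The proof is in Appendix A.9. The limiting share exceeds 92% at $\sigma=4$ and tends to one as $\sigma$ grows.

The announcement puts negative weight on the best report, so it is not a posterior mean of noisy reports. It exaggerates the rivals' common error, and each rival responds by producing less when $t$ is high. This cancels much of the common error in total output and lets each rival rely more heavily on its own signal. Firm 1 profits by producing against the error that remains.

## 6. Conclusion

In the linear Gaussian Cournot model, a competitor's signal can take the place of an external one as a source of mutual gain. This happens exactly under the condition of Theorem 4.3, which needs at least three firms and a large gap in precision. In such markets, unanimous adoption of a data-sharing platform is consistent with noncooperative behavior and with higher consumer surplus.

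Our results concern ex ante profits and verifiable reports. We have not determined whether a posterior mean of independently perturbed reports can ever yield a mutual gain without an external signal. We also leave open the exact condition for linear public announcements, and the case of two firms with correlated errors and no external signal.

## Appendix A. Proofs of Main Results

Appendices A.1, A.2, and A.4 cover the general setting of Section 4.3, which contains the baseline model. Let $\mathcal H$ be the span of all signal coordinates, and let $S_i$ be the span of the coordinates of $s_i$. The sum $S=S_1+\dots+S_n$ is direct, because the signal covariance matrix is nonsingular. Write
$$z=\mu-X^0.$$

### A.1 Lemma 3.1: Equilibrium

Firm $i$'s first-order condition is $q_i=\mathbb E[a+\theta-Q\mid\mathcal I_i]$. This gives the first equality in (2). The second holds because $\theta-\mu$ is independent of the signals and the seed.

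Conditions (2) are also the first-order conditions for minimizing $L$ over $\prod_iL^2(\mathcal I_i)$. Since $L$ is continuous and strongly convex, they have exactly one solution. When messages are linear and Gaussian, minimize $L$ over linear strategies. At the minimum, $\theta-X-x_i$ is uncorrelated with firm $i$'s observations, hence independent of them, so (2) holds.

Taking expectations in (2) gives $\mathbb Ex_i=-\mathbb EX$ for all $i$, so all means vanish. The first-order condition gives expected profit $\mathbb E[q_i^2]$, and the surplus formulas follow by expanding squares.

Next, $\|\theta-X\|^2=\|\theta-\mu\|^2+\|\mu-X\|^2$. By (2), $\|x_i\|\le\|\mu-X\|$, so $\|\mu\|\le(n+1)\|\mu-X\|$. Full pooling gives $x_i=\mu/(n+1)$ and attains equality. It therefore maximizes total surplus.

Finally, we verify (3) in the baseline model. The stated outputs give
$$\theta-X^0=\frac{\theta-\sum_jf_j\varepsilon_j}{1+F}.$$
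Condition (2) becomes $u-f_i\tau_i=f_i(u+\tau_i)$, which holds because $f_i=u/(u+2\tau_i)$. The formula for $R_i^0$ follows from $f_i(u+\tau_i)=u(1+f_i)/2$. The formula for $\mu$ is Gaussian updating. ∎

In the general setting, the lemma shows that $x_i^0$ is the orthogonal projection of $z$ on $S_i$. We use this repeatedly.

### A.2 Lemma 3.2: Weighted profit identity

By (2), the variable $\mu-X-x_i=(z-x_i^0)-(Y+y_i)$ is orthogonal to every square-integrable function of $\mathcal I_i$. Test it against $x_i^0$ and against $y_i$. Since $\langle z-x_i^0,x_i^0\rangle=0$, we get
$$\langle x_i^0,y_i\rangle=-\langle x_i^0,Y\rangle,\qquad \langle z-x_i^0,y_i\rangle=\langle Y+y_i,y_i\rangle.$$
Sum the second equation over $i$ and substitute the first. This gives
$$\langle\mu,Y\rangle=\langle z+X^0,Y\rangle=D.\tag{10}$$
The first equation also gives
$$\Delta_i=2\langle x_i^0,y_i\rangle+\|y_i\|^2=\|y_i\|^2-2\langle x_i^0,Y\rangle.\tag{11}$$

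Whenever $\mu=\sum_iW_ix_i^0$, equations (10) and (11) yield
$$\sum_iW_i\Delta_i=\sum_iW_i\|y_i\|^2-2D=-\mathbb E[y^\top Ay].$$
For the second identity, add the sum of (11) over $i$ to $2\Delta CS=2\langle X^0,Y\rangle+\|Y\|^2$. This step needs no assumption on $\mu$. ∎

### A.3 Proposition 4.1: No mutual gain in duopoly

Let $\zeta=p_1p_2/(1+T)$. Since $(1+F)(2+p_1)(2+p_2)=(1+T)(4+3\zeta)$, we have
$$A_{11}=\frac{4+4p_2-3\zeta}{2+p_2},\qquad A_{22}=\frac{4+4p_1-3\zeta}{2+p_1},\qquad A_{12}=2.$$
The entry $A_{11}$ is positive because $\zeta<p_2$. Expanding the determinant and using $p_1p_2=\zeta(1+T)$ gives
$$(2+p_1)(2+p_2)\det A=8T-12\zeta+9\zeta^2.$$
This is positive because $\zeta<p_1p_2/T\le T/4$. Hence $A$ is positive definite. By (6), $W_1\Delta_1+W_2\Delta_2<0$ unless $y=0$ almost surely. ∎

### A.4 Proposition 4.2: Noisy messages act as transfers

The proposition is the baseline case of the following lemma.

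**Lemma A.1.** *In the setting of Section 4.3, assume either that $z\notin S$, or that $n\ge3$ and $z\notin S_k$ for every $k$. Let $C$ be positive definite and $\delta\in\mathbb R^n$. If $\mu=\sum_iW_ix_i^0$ for some $W$, assume that $\sum_iW_i\delta_i=-\operatorname{tr}(AC)$. Otherwise $\delta$ is arbitrary. Then there are $h_1,\dots,h_n\in\mathcal H$ for which mechanism (1) satisfies (7).*

*Proof.* Put $c_i=C_{ii}+\sum_jC_{ij}$ and $d(C)=\sum_ic_i=\operatorname{tr}C+\mathbf 1^\top C\mathbf 1$.

**Step 1: Changes in the use of own signals.** We choose $g_i\in S_i$ such that
$$2\langle x_i^0,g_i\rangle=\delta_i-C_{ii}\quad\text{for all }i.\tag{12}$$
This is possible because $x_i^0\ne0$. If $\mu\in S$, write $\mu=\sum_i\mu_i$ with $\mu_i\in S_i$. In that case we also require
$$\sum_i\langle\mu_i,g_i\rangle=-d(C).\tag{13}$$

If $\mu_i=W_ix_i^0$ for all $i$, then (13) follows from (12), because
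$$\sum_iW_i(\delta_i-C_{ii})=-\operatorname{tr}(AC)-\sum_iW_iC_{ii}=-2d(C).$$
Otherwise some $\mu_k$ has a nonzero component orthogonal to $x_k^0$. Adding a suitable multiple of that component to $g_k$ achieves (13) and preserves (12). Let $G=\sum_ig_i$.

**Step 2: The sum of the statistics.** We find $H\in\mathcal H$ with
$$\langle H+G+g_i,\phi\rangle=0\quad\text{for all }i\text{ and }\phi\in S_i,\qquad \langle z,H\rangle=d(C).\tag{14}$$
Because the sum $S$ is direct, the first conditions prescribe a well-defined linear functional $\langle H,\cdot\rangle$ on $S$, so they can be met. If $z\notin S$, we can prescribe its value at $z$ as well.

If $z\in S$, then $\mu\in S$ and $z=\sum_i(\mu_i-x_i^0)$. Using $\langle z,g_i\rangle=\langle x_i^0,g_i\rangle$ and (13), we obtain
$$\langle z,H\rangle=-\langle z,G\rangle-\sum_i\langle\mu_i-x_i^0,g_i\rangle=-\sum_i\langle\mu_i,g_i\rangle=d(C).$$

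**Step 3: Splitting the sum.** We find $h_i\in\mathcal H$ with
$$h_i\perp S_i,\qquad \sum_ih_i=H,\qquad\langle z,h_i\rangle=c_i.\tag{15}$$
Consider the linear map from $\prod_i(\mathcal H\cap S_i^\perp)$ to $\mathcal H\times\mathbb R^n$ given by
$$(h_i)_i\mapsto\Big(\sum_ih_i,\ (\langle z,h_i\rangle)_i\Big).$$
A pair $(v,-\alpha)$ is orthogonal to its range exactly when $v-\alpha_iz\in S_i$ for all $i$.

Take such a pair. If the $\alpha_i$ were all distinct, subtraction would give $z\in S_i+S_j$ for all $i\ne j$. This is impossible if $z\notin S$. If $n\ge3$, it gives $z\in(S_1+S_2)\cap(S_1+S_3)=S_1$, which is also excluded.

So $\alpha_i=\alpha_j$ for some $i\ne j$, and $v-\alpha_iz\in S_i\cap S_j=\{0\}$. For every $k$ we then have $(\alpha_i-\alpha_k)z\in S_k$, which forces $\alpha_k=\alpha_i$. The orthogonal complement of the range is therefore spanned by $(z,-\mathbf 1)$. By (14), $(H,c)$ is orthogonal to this vector, so it lies in the range. This proves (15).

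**Step 4: The equilibrium.** Under mechanism (1), look for an equilibrium with $y_i=(\gamma_i+\beta_it_i)/m$, where $\gamma_i\in S_i$ and $\beta_i\in\mathbb R$. Put $K=\sum_j(\gamma_j+\beta_jh_j)$.

All variables are jointly Gaussian, so (2) holds exactly when $z-x_i^0-Y-y_i$ is orthogonal to $S_i$ and to $t_i$. By (15), these conditions are
$$\langle\gamma_i+K,\phi\rangle=0\quad\text{for all }\phi\in S_i,\tag{16}$$
$$C_{ii}\beta_i+\sum_jC_{ij}\beta_j+\frac1m\langle\beta_ih_i+K,h_i\rangle=c_i.\tag{17}$$
This is a square linear system in $(\gamma,\beta)$ whose coefficients are affine in $1/m$.

Set $1/m=0$. Then (17) has the positive definite matrix $C+\operatorname{diag}(C_{11},\dots,C_{nn})$, and its unique solution is $\beta=\mathbf 1$. Given this, $\gamma=g$ solves (16) by (14). That solution is unique. Indeed, for the difference $\gamma'$ of two solutions, taking $\phi=\gamma_i'$ and summing gives $\sum_i\|\gamma_i'\|^2+\|\sum_i\gamma_i'\|^2=0$.

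The system is thus nonsingular at $1/m=0$. It remains so for large $m$, and its solution tends to $(g,\mathbf 1)$. By Lemma 3.1, this solution is the equilibrium. Since
$$y_i=\frac{\gamma_i+\beta_ih_i}m+\frac{\beta_i\xi_i}{\sqrt m},$$
we have $m\langle y_i,y_j\rangle\to C_{ij}$. Finally, (12) gives
$$m\Delta_i=2\langle x_i^0,\gamma_i\rangle+m\|y_i\|^2\to2\langle x_i^0,g_i\rangle+C_{ii}=\delta_i.\qquad∎$$

**Remark A.2.** If $z\in S_k$, then $z$ equals its projection $x_k^0$, so $\mu=X^0+x_k^0$. Thus $W_k=2$ and $W_i=1$ for $i\neq k$, and $A$ is positive semidefinite.

### A.5 Theorem 4.3: Exact condition for a mutual gain

We show that each statement holds exactly when $A$ is not positive semidefinite. First, the relations $p_j-f_j=f_j(1+p_j)$ and $f_i(2+p_i)=p_i$ give
$$(1+F)(p_i-p^*)=\sum_{j\ne i}f_j\,(p_i-2-2p_j).\tag{18}$$

**Statement (b).** Since $W_i=2(2+p_i)/(2+p^*)$, the form $v^\top Av$ is a positive multiple of
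$$\sum_i(p^*-p_i)v_i^2+(2+p^*)\Big(\sum_iv_i\Big)^2.\tag{19}$$
If $p_1\le p^*$, this is nonnegative. If $p_1>p^*$ and $p_2\ge p^*$, it is negative at $v=(1,-1,0,\dots,0)$.

In the remaining case, $p_1>p^*>p_2$. Then (19) is nonnegative when $v_1=0$, so we may take $v_1=1$. Apply the Cauchy–Schwarz inequality to $1=\sum_iv_i-\sum_{j\ge2}v_j$. It shows that the minimum of (19) over $v_2,\dots,v_n$ is
$$-(p_1-p^*)+\Big(\frac1{2+p^*}+\sum_{j\ge2}\frac1{p^*-p_j}\Big)^{-1}.$$
This is negative exactly when (8) holds.

**Statements (a) and (c).** Clearly (c) implies (a). If (a) holds, then $\sum_iW_i\Delta_i>0$, so $A$ is not positive semidefinite by (6).

Now suppose $A$ is not positive semidefinite. Then $n\ge3$ by Proposition 4.1, and $z\notin S_k$ for all $k$ by Remark A.2. So Proposition 4.2 applies.

By (18), $p_n<p^*$, and hence $A_{nn}>0$. Thus $A$ has both a negative and a positive direction. There are therefore positive definite matrices $C_-$ and $C_+$ with $\operatorname{tr}(AC_-)<0<\operatorname{tr}(AC_+)$. On the segment between them, $d(C)$ is bounded away from zero. We can choose $C$ on this segment so that
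$$0<\delta_0:=\frac{-\operatorname{tr}(AC)}{\sum_iW_i}<\frac{d(C)}n.$$
Apply Proposition 4.2 with $\delta=\delta_0\mathbf 1$. Then $m\Delta_i\to\delta_0>0$ and $mD\to d(C)$. By (6), $2m\,\Delta CS\to d(C)-n\delta_0>0$. This proves (c). ∎

### A.6 Corollary 4.4: The precision gap required

Let $p_H=u/\underline\tau$ and $p_L=u/\overline\tau$. The stated condition is $p_H>2+2p_L$. If it fails, (18) gives $p_1\le p^*$ in every admissible market, so there is no mutual gain.

If it holds, take $p_1=p_H$ and $p_2=\dots=p_n=p_L$. As $n\to\infty$, we have $p^*\to2+2p_L$, which lies strictly between $p_L$ and $p_H$. The left side of (8) stays bounded and the right side diverges. Theorem 4.3 applies for large $n$. ∎

### A.7 Theorem 4.5: General Gaussian information

Whenever $\mu=\sum_iW_ix_i^0$, some $W_i$ is positive, because
$$\sum_iW_i\|x_i^0\|^2=\langle z,\mu\rangle=\|z\|^2+\sum_i\|x_i^0\|^2>0.$$
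If also $W\ge0$ and $A$ is positive semidefinite, then (6) rules out a mutual gain.

Conversely, let $n\ge3$ and suppose the stated condition fails. By Remark A.2, $z\notin S_k$ for all $k$, so Lemma A.1 applies. It suffices to find an admissible pair $(C,\delta)$ with all $\delta_i>0$. There are three cases.

1. If $\mu$ is not in the span of the $x_i^0$, every pair is admissible.
2. If $\mu=\sum_iW_ix_i^0$ and some $W_j<0$, then $\sum_iW_i\delta_i$ takes every real value on the open positive orthant. Any $C$ will do.
3. If $W\ge0$ and $A$ is not positive semidefinite, choose $C$ with $\operatorname{tr}(AC)<0$. Set every $\delta_i$ equal to $-\operatorname{tr}(AC)/\sum_jW_j$.

For the last assertion, $\mu\ne\mathbb E[\theta\mid s_1,\dots,s_n]$ means $\mu\notin S$, and hence $z\notin S$. Lemma A.1 then applies for every $n\ge2$ and every $\delta$. Take $C=I$ and $\delta=\mathbf 1$. All firms gain for large $m$, and $2m\,\Delta CS\to2n-n>0$. ∎

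### A.8 Theorem 5.1: Sharp bound on information rents

**Upper bound.** Let $R=\sum_iR_i$. By (2), $R=\langle\mu-X,X\rangle$. Write $X^0=\lambda\mu+\eta$ with $\eta\perp\mu$. Then
$$R^0=\lambda(1-\lambda)\|\mu\|^2-\|\eta\|^2.\tag{20}$$
Since $R^0>0$, we have $0<\lambda<1$.

We claim that $(1-\lambda)\|\mu\|^2\le2R^0$. Put $\Phi=\sum_if_i^2$. By (3),
$$(1-\lambda)\|\mu\|^2=\langle\mu-X^0,\theta\rangle=\frac u{1+F}-\frac u{1+T},\qquad 2R^0=\frac{u(F+\Phi)}{(1+F)^2}.$$
The claim is thus equivalent to $(1+T)(1-\Phi)\le(1+F)^2$. Since $p_i(1-\Phi)\le p_i(1-f_i^2)=2f_i(1+f_i)$, we indeed have
$$(1+T)(1-\Phi)\le1+2F+\Phi\le(1+F)^2.$$
Combining the claim with (20) gives $\|\eta\|^2\le(2\lambda-1)R^0$. In particular, $\lambda\ge\frac12$.

Using (10) and then maximizing over $Y$, we obtain
$$\begin{aligned}R-R^0&=\langle\mu-2X^0,Y\rangle-\|Y\|^2\\&=-(2\lambda-1)\sum_i\|y_i\|^2-2\lambda\|Y\|^2-2\langle\eta,Y\rangle\\&\le-(2\lambda-1)\sum_i\|y_i\|^2+\frac{\|\eta\|^2}{2\lambda}.\end{aligned}$$
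Write $\sqrt{R/R^0}=1+r$. The triangle inequality gives $\sum_i\|y_i\|^2\ge r^2R^0$. Dividing the last display by $R^0$ therefore yields
$$2r+2\lambda r^2\le1-\frac1{2\lambda},\qquad\text{that is,}\qquad(1+2\lambda r)^2\le2\lambda.$$
Hence $r\le\omega-\omega^2$, where $\omega=(2\lambda)^{-1/2}\in(2^{-1/2},1]$. The function $\omega-\omega^2$ is strictly decreasing on this interval. So $1+r<(1+\sqrt2)/2$, and squaring gives $R<\kappa^*R^0$.

**A family of mechanisms.** By scaling, set $u=1$. Take firm 1 and $N\ge2$ rivals with noise variance $\tau$, and fix $\sigma>0$. Each rival receives the number $t$ in (9). Firm 1 receives $t+\nu$, where $\nu$ is independent centered Gaussian noise, possibly zero.

We compute at $\tau_1=0$. There each firm's two observations are still linearly independent. So $L$ is a strictly convex quadratic in the $2n$ strategy coefficients, and its coefficients are continuous in $\tau_1$. Rents and surpluses are therefore continuous at $\tau_1=0$. The same holds without sharing and under full pooling. For fixed $N$, every strict inequality below thus persists for small $\tau_1>0$.

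At $\tau_1=0$ we have $t=\theta+(1+\sigma)\bar\varepsilon$, where $\bar\varepsilon$ is the rivals' average error and has variance $\tau/N$. Let $\hat\varepsilon=\mathbb E[\bar\varepsilon\mid\mathcal I_1]$. Choose the variance of $\nu$ so that $\|\hat\varepsilon\|^2=\rho\tau/N$ for a fixed $\rho\in(0,1]$. The case $\rho=1$ is $\nu=0$.

The equilibrium is linear, and by uniqueness all rivals use the same strategy. Write it as
$$x_j=\frac{\alpha t+b(s_j-t)}N=\frac{\alpha\theta+e\bar\varepsilon+b(\varepsilon_j-\bar\varepsilon)}N,\qquad e+\sigma b=(1+\sigma)\alpha.$$
Firm 1's best response is $x_1=\frac12\big((1-\alpha)\theta-e\hat\varepsilon\big)$. Substituting, with $w=1-\rho/2$, gives
$$NL=\frac N2(1-\alpha)^2+\alpha^2+\tau\Big[\Big(w+\frac1N\Big)e^2+\Big(1-\frac1N\Big)b^2\Big].$$
For fixed $\alpha$, the minimum of the bracket under the constraint on $(e,b)$ is $\alpha^2$ times a number that is bounded in $N$. Hence $1-\alpha=O(1/N)$, and as $N\to\infty$,
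$$e\to e_\infty=\frac{1+\sigma}{1+w\sigma^2},\qquad b\to b_\infty=w\sigma e_\infty.$$
It follows that, for $j\ge2$,
$$N^2R_j\to1+\tau b_\infty^2,\qquad NR_1\to\frac{\tau\rho e_\infty^2}4,\qquad N\|\theta-X\|^2\to\tau e_\infty^2\Big(1-\frac{3\rho}4\Big).\tag{21}$$
Without sharing, (3) with $f_1=1$ and $f_j=1/(1+2\tau)$ gives
$$N^2R_j^0\to1+\tau,\qquad N^2R_1^0\to(1+2\tau)^2,\qquad N\|\theta-X^0\|^2\to\tau.\tag{22}$$

**Sharpness.** Take $\sigma=1+\sqrt2$. As $\rho\to0$,
$$b_\infty\to\frac{\sigma(1+\sigma)}{1+\sigma^2}=\frac{1+\sqrt2}2=\sqrt{\kappa^*}.$$
Given $\kappa<\kappa^*$, fix $\rho>0$ small and then $\tau$ large so that $(1+\tau b_\infty^2)/(1+\tau)>\kappa$. By (21) and (22), $R_j/R_j^0>\kappa$ for all $j\ge2$ when $N$ is large, and $R_1/R_1^0\to\infty$. Fix $N$ large enough that all ratios exceed $\kappa$, and then take $\tau_1>0$ small. ∎

### A.9 Proposition 5.2: A public announcement that benefits everyone

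Use the family in Appendix A.8 with $\rho=1$, again at $u=1$ and $\tau_1=0$. Put $\chi=(1+\sigma)/(2+\sigma^2)$. Then $e_\infty=2\chi$ and $b_\infty=\sigma\chi$.

Since $\sigma>2$, we have $b_\infty>1$. By (21) and (22), every firm gains for large $N$. Under full pooling, each firm's rent is $(N+2)^{-2}$, so by (22) every firm loses for large $N$.

Under full pooling we also have $\|\theta-X\|^2=(N+2)^{-2}$. Lemma 3.1 then gives
$$N\Delta TS^{\mathrm{pool}}\to\frac\tau2,\qquad N\Delta TS\to\frac\tau2(1-\chi^2),$$
which yields the stated share.

Finally, $N\sum_i\Delta_i\to\tau(\sigma^2\chi^2+\chi^2-1)$. Since $\Delta CS=\Delta TS-\sum_i\Delta_i$,
$$N\Delta CS\to\frac\tau2\big[3-(3+2\sigma^2)\chi^2\big]=\frac\tau2\cdot\frac{\sigma^2(\sigma-2)^2+3(\sigma-1)^2+6}{(2+\sigma^2)^2}>0.$$
So consumers gain for large $N$. By the continuity established in Appendix A.8, all these strict inequalities hold for sufficiently small $\tau_1>0$. ∎
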